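# Persistence and Interpolation in Temporal Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

In a preferential logic, a formula that stays true in more preferred models can be added to the premises without loss of conclusions. Often a formula has this persistence only among the models of a background theory. We ask when every such formula is equivalent, given the theory, to one that is persistent outright. We settle this for all star-free varieties, that is, all fragments of linear temporal logic on finite words that are closed under Boolean operations, quotients and inverse morphisms. Such a fragment has the property for all pointwise preference orders if and only if it has Craig interpolation, and this happens if and only if it is idempotent or is one of five explicitly given logics. The strongest is Prior's tense logic, evaluated at the first instant. For tense logic we obtain positive interpolants, also over the natural numbers. They yield a syntactic characterization of the formulae that respect monotonicity in minimal temporal epistemic logic, when the agent may forget and there are infinitely many atoms.

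## 1. Introduction

A nonmonotonic reasoner that receives new information would like to know whether its old conclusions survive. Engelfriet (1998) studied this question for the preferential logics of Shoham (1987), and tied it to the preservation of formulae along the preference order. He also observed that, for a given premise, preservation among the models of that premise is enough. His paper ends by asking for a better understanding of given premises, and for results about whole classes of logics. We take up both themes, in the situation where all premises include a fixed background theory.

**Definition 1 (Preferential logic)** *A* preferential logic $(\mathcal L, Mod,\models,\preceq)$ *has a language with the classical Boolean connectives, a class of models, a satisfaction relation and a partial order on the models. We write $\alpha\models_\preceq\beta$ if $\beta$ holds in every $\preceq$-minimal model of $\alpha$.*

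**Definition 2 (Relative monotonicity and persistence)** *A formula $\varphi$* respects monotonicity over $\sigma$ *if $\alpha\models_\preceq\beta$ implies $\alpha\wedge\varphi\models_\preceq\beta$ whenever $\alpha\models\sigma$. It is* downward persistent within $\sigma$ *if, for all models $n\preceq m$ of $\sigma$, $m\models\varphi$ implies $n\models\varphi$.* Upward persistence *is defined dually. We omit $\sigma$ when it is $\top$.*

If $\varphi$ is downward persistent within $\sigma$ and $\alpha\models\sigma$, every minimal model of $\alpha\wedge\varphi$ is a minimal model of $\alpha$. So $\varphi$ respects monotonicity over $\sigma$. We would like one stock of persistent formulae to serve for all background theories. This turns out to be a question of interpolation.

**Definition 3 (Persistent interpolation)** *The pair $(\varphi,\psi)$ is* apart *if there are no $m\preceq n$ with $m\models\varphi$ and $n\models\psi$. A formula $\theta$* separates *the pair if $\varphi\models\theta$ and $\theta\models\neg\psi$. A preferential logic has* persistent interpolation *if every pair that is apart is separated by an upward persistent formula.*

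**Proposition 4** *A preferential logic has persistent interpolation if and only if, whenever $\varphi$ is downward persistent within $\sigma$, there is a downward persistent $\delta$ with $\sigma\models\varphi\leftrightarrow\delta$.*

**Proof:** If $\varphi$ is downward persistent within $\sigma$, then $(\sigma\wedge\neg\varphi,\sigma\wedge\varphi)$ is apart. The negation of an upward persistent separating formula serves as $\delta$. Conversely, if $(\varphi,\psi)$ is apart, then $\psi$ is downward persistent within $\varphi\vee\psi$, and the negation of the corresponding $\delta$ separates the pair. □

Linear temporal logic (LTL) lacks this property. Take five states with $a,b\prec e\prec c,d$, and order words of equal length pointwise. The LTL-definable languages $(ab)^*$ and $(cd)^*c$ are apart. An upward persistent separating language contains $e^n$ exactly when $n$ is even, and LTL cannot express this. Our main result, Theorem 10, determines all the varieties inside LTL that do have the property, and shows that they are exactly those with Craig interpolation.

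Earlier results on interpolation in linear time are mostly negative. Craig interpolation fails for LTL (Maksimova, 1991). It also fails for the tense logics of the usual flows of time, when implications must hold at every instant (Wolter, 1997). Kurucz, Wolter, and Zakharyaschev (2025) survey the resulting problem of deciding whether a given implication has an interpolant. The work closest to ours is that of Gheerbrant and ten Cate (2009). For fragments of LTL given by sets of connectives, they show that the least extension with interpolation is the fragment with only "next", or one of two fixpoint logics. Their extensions are closed under substitution of formulae. We use Eilenberg's closure conditions instead and, like Engelfriet, evaluate formulae at the first instant.

On the side of persistence, monotone formulae need not have positive equivalents in first-order logic on words (Kuperberg, 2023), or in the modal logics between K4.3 and S4.3 (Dvorkin, 2026). Kuperberg and Moreau (2024) study this question for two-variable logic.

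Section 2 introduces the logics and states the classification. Sections 3 and 4 prove interpolation for the logics on the list, and Section 5 shows that the list is complete. Section 6 returns to nonmonotonic reasoning. Section 7 discusses practical implications, and Section 8 concludes.

## 2. Some Temporal Logics

We first fix the class of logics to be classified, and then describe the ones that appear in the answer.

### 2.1 Varieties

Alphabets are finite and non-empty. We think of letters as states and of finite words as histories, and we identify a formula with its set of models.

**Definition 5 (Variety)** *A* variety $\mathcal V$ *assigns to each alphabet $A$ a Boolean algebra $\mathcal V(A)$ of regular subsets of $A^*$, such that for $L\in\mathcal V(A)$:*

- *$\{w\mid uwv\in L\}\in\mathcal V(A)$ for all $u,v\in A^*$;*
- *$h^{-1}(L)\in\mathcal V(B)$ for every monoid morphism $h:B^*\to A^*$.*

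*It is* star-free *if all its languages are definable in LTL. The variety of all regular languages is $\mathsf{Reg}$.*

The *monoids of* $\mathcal V$ are the syntactic monoids of its languages. If $M$ is one of them, then $h^{-1}(m)\in\mathcal V(B)$ for every morphism $h:B^*\to M$ and every $m\in M$. Moreover, the languages whose syntactic monoids satisfy given identities form a variety (Eilenberg, 1976). In identities, $x^\omega$ denotes the idempotent power of $x$. A regular language is definable in LTL if and only if its syntactic monoid is *aperiodic*, that is, satisfies $x^\omega x=x^\omega$ (Schützenberger, 1965; Kamp, 1968; McNaughton & Papert, 1971).

A partial order on $A$ extends pointwise to words of equal length, and makes $\mathcal V(A)$ a preferential logic. We say that $\mathcal V$ *has persistent interpolation* if all these logics have it.

**Definition 6 (Craig interpolation)** *A* $\mathcal V$-projection *is a language $\pi(L)$, where $L\in\mathcal V(B)$ and $\pi:B\to A$ is a surjection, applied letter by letter.*

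1. *$\mathcal V$ has* Craig interpolation *if any two disjoint $\mathcal V$-projections over $A$ are separated by a language in $\mathcal V(A)$.*
2. *$\mathcal V$ is* $\Delta$-closed *if a language belongs to $\mathcal V$ whenever both it and its complement are $\mathcal V$-projections.*

The first item is the familiar property. If letters are valuations and $\pi$ forgets the atoms that are not shared, then $\varphi\models\psi$ says that the projections of $\varphi$ and $\neg\psi$ are disjoint. Arbitrary surjections reduce to this case by duplicating letters.

### 2.2 Tense Logic

We define tense logic over an arbitrary base logic, in the manner of Finger and Gabbay (1992).

**Definition 7 (Tense logic)** *Fix a preferential logic, the* base*, whose models we call* states*. A* history $\mathcal M$ *is a sequence of states indexed by $\{0,\dots,n\}$ (finite time) or by $\mathbf N$ (infinite time). Histories of equal length are ordered pointwise. Tense formulae are built from base formulae with $\neg,\wedge,F,P$. A base formula holds at time $t$ if it holds in $\mathcal M(t)$. The formula $F\varphi$ holds at $t$ if $\varphi$ holds at some $t'>t$, and $P\varphi$ holds at $t$ if $\varphi$ holds at some $t'<t$. We write $\mathcal M\models\varphi$ if $\varphi$ holds at time $0$.*

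We abbreviate $G=\neg F\neg$, $H=\neg P\neg$ and $\Box\varphi=H\varphi\wedge\varphi\wedge G\varphi$.

Take as states the letters of $A$, and as base formulae the subsets of $A$. Then $\mathsf{Tense}(A)$ consists of the languages whose non-empty words are the finite models of some tense formula. These are the languages of two-variable first-order logic with order. They are exactly the regular languages whose syntactic monoid satisfies
$$(xy)^\omega x(xy)^\omega=(xy)^\omega, \tag{1}$$
the class known as DA (Etessami, Vardi, & Wilke, 2002; Thérien & Wilke, 1998; see also Kufleitner & Weil, 2012).

### 2.3 Logics That Ignore Repetitions

A variety is *idempotent* if its monoids satisfy $xx=x$. Such a logic cannot tell whether an episode happened once or twice in a row. There are countably infinitely many idempotent varieties, and they are completely known (Wismath, 1986). They all satisfy (1).

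Four further logics ignore a state only after it has occurred often enough.

**Definition 8 (Redundancy)** *An occurrence of a letter in a word is* $n$-redundant *if the same letter has at least $n$ other occurrences, its* witnesses*. There are three versions: the witnesses must lie before the occurrence, they must lie after it, or they may lie anywhere. A language is* $n$-stable *if deleting an $n$-redundant occurrence never changes membership. The languages that are $n$-stable for some $n$ form $\mathsf{First}$, $\mathsf{Last}$ and $\mathsf{Rare}$, respectively. The languages in $\mathsf{Rare}$ that are closed under permuting positions form $\mathsf{Count}$.*

Thus $\mathsf{First}$ sees the order of the first few occurrences of each state. $\mathsf{Rare}$ sees which states are frequent, and the order in which the others occur. $\mathsf{Count}$ only counts up to a threshold.

**Proposition 9** *$\mathsf{First}$ is the variety given by $x^\omega yx=x^\omega y$, and $\mathsf{Last}$ is given by $xyx^\omega=yx^\omega$. Both are contained in $\mathsf{Tense}$. Furthermore $\mathsf{Rare}=\mathsf{First}\cap\mathsf{Last}$, and $\mathsf{Count}$ is given by commutativity and aperiodicity.*

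**Proof:** Consider $\mathsf{First}$. Deletions of $n$-redundant occurrences generate a congruence of finite index that identifies $x^nyx$ with $x^ny$ for all words $x,y$. So stable languages are regular and satisfy the identity.

Conversely, let the finite monoid $M$ satisfy the identity. Taking $y=1$ shows that $M$ is aperiodic. Let $e=(xy)^\omega$ and $g=ex$. Then $gy=e$, and the identity gives $ge=g$. Hence $g^jy^j=e$ for all $j\geq1$, and for large $j$ we get $g=g\,g^jy^j=g^jy^j=e$. So $ex=e$, which proves (1), and also $ey=exy=e$. For every $z$ it follows that
$$ezy=ezey=eze=ez.$$
Now suppose the letter $a$ occurs more than $|M|$ times in a word $w$. Then $w=w_1w_2w_3$, where $w_2$ ends in $a$, and $w_1$ and $w_1w_2$ have the same value in $M$. By the displayed equation, $wa=w_1w_2^\omega w_3a=w_1w_2^\omega w_3=w$ in $M$. So the languages recognized by $M$ are stable.

The case of $\mathsf{Last}$ is symmetric. Among $2n$ witnesses, $n$ lie on the same side, which gives the statement on $\mathsf{Rare}$. Finally, commutative aperiodic monoids satisfy both identities. □

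### 2.4 The Classification

**Theorem 10 (Classification)** *For a star-free variety $\mathcal V$ the following are equivalent.*

1. *$\mathcal V$ has persistent interpolation.*
2. *$\mathcal V$ has Craig interpolation.*
3. *$\mathcal V$ is $\Delta$-closed.*
4. *$\mathcal V$ is idempotent, or is one of $\mathsf{Count}$, $\mathsf{Rare}$, $\mathsf{First}$, $\mathsf{Last}$ and $\mathsf{Tense}$.*

The proof occupies the next three sections. The five named varieties are distinct, as the languages $\{ab\}$, $ac^*$ and $c^*a$ show. The theorem gives a characterization of tense logic, and so of two-variable logic, in the style of Lindström.

**Corollary 11** *$\mathsf{Tense}$ is the largest star-free variety with Craig interpolation. It is the only one that can express "some $a$ occurs before some $b$".*

**Proof:** All varieties in item 4 lie in $\mathsf{Tense}$. The stated property distinguishes $ba$ from $baba$, $b^na$ from $b^nab$, and $ba^n$ from $aba^n$. So it belongs to no idempotent variety, and to neither $\mathsf{First}$ nor $\mathsf{Last}$. □

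## 3. Interpolation in Tense Logic

For tense logic we prove more than Theorem 10 requires. Any syntactic form of interpolation in the base lifts to histories, in both finite and infinite time.

**Definition 12 (Positive formulae)** *A class $\Gamma$ of upward persistent base formulae is* separating *if every pair of base formulae that is apart is separated by a member of $\Gamma$. The* positive *formulae are built from $\Gamma\cup\{\top,\bot\}$ with $\wedge,\vee,F,G,P,H$.*

Positive formulae are upward persistent, by induction. Over an ordered alphabet, the upward closed sets of letters form a separating class.

**Theorem 13 (Positive interpolants)** *Let the base have a separating class $\Gamma$. In finite time, and also in infinite time, every pair of tense formulae that is apart is separated by a positive formula.*

For finite words and the pair $(\varphi,\neg\varphi)$, this is the successor-free case of the positivity question of Kuperberg and Moreau (2024). The classification needs arbitrary pairs. We begin with a normal form.

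**Definition 14 (Patterns)** *A* pattern *is a sequence $(\alpha_0,\dots,\alpha_r)$ of base formulae, whose indices are called* cells*. In finite time $r$ is even. In infinite time $r$ is odd, and the pattern also has a finite set of* recurrent *base formulae.*

*A* matching *of a history $\mathcal M$ is a non-decreasing map $\lambda$ from times to cells that takes each even value exactly once, such that $\mathcal M(t)\models\alpha_{\lambda(t)}$ for all $t$. In infinite time we also require each recurrent formula to hold infinitely often.*

So even cells are instants, and odd cells are intervals, which may be empty. The next lemma uses the familiar selection of first and last witnesses (cf. Sistla & Clarke, 1985).

**Lemma 15** *For every tense formula $\varphi$ there is a finite set of patterns such that the models of $\varphi$ are the histories that match one of them.*

**Proof:** The *type* of a state is the conjunction that records the truth values of the base formulae from which $\varphi$ is built. Let $\mathcal M\models\varphi$. Mark time $0$ and, in finite time, the last time. For each subformula $P\chi$, mark the first time at which $\chi$ holds. For each subformula $F\chi$, mark the last time at which $\chi$ holds. In each case nothing is marked if there is no such time.

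The marked times become the even cells. The intervals between them, and in infinite time the final interval, become the odd cells. The formula of a cell is the disjunction of the types occurring in it, and the recurrent formulae are the types that occur infinitely often. Then $\mathcal M$ matches this pattern, and only finitely many patterns arise as $\mathcal M$ varies.

Each subformula $F\chi$ or $P\chi$ is constant on each cell of $\mathcal M$. So the truth of a subformula in $\mathcal M$ depends only on cell and type. Let $\mathcal N$ match the pattern. We show by induction that each subformula has the same truth value in $\mathcal N$ as in $\mathcal M$, at times with the same cell and type. Base formulae and Boolean connectives are immediate. For $F\chi$ there are three cases.

- If $\chi$ never holds in $\mathcal M$, it never holds in $\mathcal N$.
- If $\chi$ holds for a last time in $\mathcal M$, that time is an even cell. This cell is also the last time at which $\chi$ holds in $\mathcal N$. In both histories $F\chi$ holds exactly in the earlier cells.
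- If $\chi$ holds infinitely often in $\mathcal M$, it holds at some recurrent type in the last cell. Then $F\chi$ holds everywhere in both histories.

The argument for $P\chi$ mirrors the first two cases. Hence $\mathcal N\models\varphi$. □

The next lemma is the main step. The pairs of cells that no positive formula distinguishes behave like a directed simulation (Kurtonina & de Rijke, 1997). We show that one boundary of this relation is linearly ordered, so that it can serve as a common time line.

**Lemma 16** *Let $p=(\alpha_0,\dots,\alpha_r)$ and $q=(\beta_0,\dots,\beta_s)$ be patterns. Suppose that no positive formula is true in all histories matching $p$ and false in all histories matching $q$. Then there are $\mathcal M\preceq\mathcal N$ matching $p$ and $q$, respectively.*

**Proof:** Say that $\theta$ *splits* $(i,j)$ if it is true throughout cell $i$ in every matching of a history with $p$, and false throughout cell $j$ in every matching of a history with $q$. Let $Z$ be the set of pairs that no positive formula splits. By assumption $(0,0)\in Z$.

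Write $i\lhd i'$ if $i<i'$, or if $i=i'$ is odd. In a matching, $t<t'$ implies $\lambda(t)\lhd\lambda(t')$. Every $(i,j)\in Z$ has the following properties.

- (a) There are states $m\preceq n$ with $m\models\alpha_i$ and $n\models\beta_j$.
- (b) For each even $i'>i$ there is $j'$ with $j\lhd j'$ and $(i',j')\in Z$.
- (c) For each even $j'>j$ there is $i'$ with $i\lhd i'$ and $(i',j')\in Z$.
- (d) For each even $j'<j$ there is $i'$ with $i'\lhd i$ and $(i',j')\in Z$.

If (a) fails, a member of $\Gamma$ splits $(i,j)$. If (b) fails, choose a positive $\theta_{j'}$ splitting $(i',j')$ for each $j'$ with $j\lhd j'$. Since the even cell $i'$ is never empty, $F\bigwedge_{j'}\theta_{j'}$ splits $(i,j)$. For (c) and (d) use $G\bigvee_{i'}\theta_{i'}$ and $H\bigvee_{i'}\theta_{i'}$ in the same way.

For even $i$ and even $j$ define
$$g(i)=\max\{j'\mid(i,j')\in Z\},\qquad f(j)=\min\{i'\mid(i',j)\in Z\}.$$
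These exist by (b) and (c), applied to $(0,0)$. The function $g$ is non-decreasing by (b), and $f$ is non-decreasing by (d). For even $i$ and $j$ we claim that
$$j<g(i)\Leftrightarrow f(j)<i,\qquad\qquad j=g(i)\Leftrightarrow f(j)=i. \tag{2}$$
If $j<g(i)$, then (d) applied to $(i,g(i))$ gives $f(j)<i$. If $f(j)<i$, then (b) applied to $(f(j),j)$ gives $j<g(i)$. If one side of the second equivalence holds, then $(i,j)\in Z$, so $f(j)\le i$ and $j\le g(i)$. The first equivalence now gives the other side.

Let $E$ consist of all pairs $(i,g(i))$ and $(f(j),j)$. By (2), a pair of the first kind and a pair of the second kind are either equal or strictly ordered, in the same direction, in both coordinates. So $E$ is a chain in the product order. Also by (2), each even $i$ is the first coordinate of exactly one member of $E$, and each even $j$ is the second coordinate of exactly one member.

List $E$ in increasing order, and use (a) to choose states $\mathcal M(t)\preceq\mathcal N(t)$ for its $t$-th member. In finite time, the two coordinates are matchings and we are done.

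In infinite time we must still fill the last cells. Let $\rho$ be $\top$ or a recurrent formula of $p$. The pair $(\alpha_r\wedge\rho,\beta_s)$ is not apart, for if $\gamma\in\Gamma$ separated it, $GF\gamma$ would split $(0,0)$. Similarly, $(\alpha_r,\beta_s\wedge\rho)$ is not apart when $\rho$ is recurrent in $q$, since otherwise some $FG\gamma$ would split $(0,0)$. Choose states $m\preceq n$ for each of these finitely many pairs. Append them to $\mathcal M$ and $\mathcal N$ periodically, in cells $r$ and $s$. □

**Proof of Theorem 13:** Let $(\varphi,\psi)$ be apart, and take patterns for both formulae by Lemma 15. For each pattern $p$ of $\varphi$ and $q$ of $\psi$, Lemma 16 gives a positive $\theta_{p,q}$ that is true in the histories matching $p$ and false in those matching $q$. Then $\bigvee_p\bigwedge_q\theta_{p,q}$ separates $(\varphi,\psi)$. □

The empty word is comparable only with itself, and can be included in or excluded from any language of $\mathsf{Tense}$. So $\mathsf{Tense}$ has persistent interpolation.

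## 4. Interpolation in the Weaker Logics

The interpolant of Theorem 13 need not belong to a weaker logic, even if the given formulae do. The other entries of the list therefore need their own constructions.

**Proposition 17** *$\mathsf{Count}$, $\mathsf{Rare}$, $\mathsf{First}$ and $\mathsf{Last}$ have persistent interpolation.*

**Proof:** Fix one version of redundancy. Let $(L_1,L_2)$ be a pair of $k$-stable languages over $A$ that is apart, with $k\ge1$, and put $n=k|A|$. Let $L$ be the closure of $L_1$ under two operations: replacing an occurrence of a letter by a larger letter, and deleting an $n$-redundant occurrence. Then $L$ is upward persistent and contains $L_1$.

We first show that no word of $L$ is below a word of $L_2$. This holds for $L_1$, and is preserved by the first operation. Let $w'$ result from $w$ by deleting an $n$-redundant occurrence of $a$, and suppose $w'\preceq v\in L_2$. At $k$ of the $n$ witness positions, $v$ carries one and the same letter $c\succeq a$. Insert $c$ into $v$ at the place of the deletion. The new occurrence is $k$-redundant, so we obtain a word of $L_2$ above $w$. Hence the second operation preserves the property too.

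Next we show that $L$ is $n$-stable. Let $w\in L$, and let $w'$ result from $w$ by inserting an $n$-redundant occurrence of $a$. The word $w$ was derived from some $u\in L_1$, and we identify its positions with the surviving positions of $u$. At $k$ of the witness positions, $u$ carries one and the same letter $b\preceq a$. Insert $b$ into $u$, in the same place relative to the surviving positions as the new $a$. This occurrence is $k$-redundant, so the result is in $L_1$. Now repeat the derivation of $w$, which is possible because an extra occurrence destroys no redundancy. Finally replace the new $b$ by $a$. This shows $w'\in L$.

For $\mathsf{Count}$, witnesses may lie anywhere, so the two operations commute with permutations of positions. Hence $L$ is closed under permutations if $L_1$ is. □

We turn to the idempotent varieties, which we treat all at once. Let $\mathrm{alph}(u)$ be the set of letters in $u$. A *band congruence* is a congruence $\approx$ on the words over a countably infinite set of letters such that:

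- $uu\approx u$ for all $u$;
- $\approx$ is preserved when words, possibly empty, are substituted for letters;
- $u\approx v$ implies $\mathrm{alph}(u)=\mathrm{alph}(v)$.

We use two consequences of the first condition, due to Green and Rees (1952). There are only finitely many classes of words over a finite alphabet, and
$$uxv\approx uv\quad\text{whenever }\mathrm{alph}(x)\subseteq\mathrm{alph}(u)=\mathrm{alph}(v). \tag{3}$$

**Lemma 18 (Amalgamation)** *Let $\approx$ be a band congruence, and let $\pi$ map letters to letters. If $\pi(u)\approx\pi(v)$, there are $u'\approx u$ and $v'\approx v$ with $\pi(u')=\pi(v')$.*

**Proof:** We use induction on the number $k$ of letters in $\pi(u)$, for all band congruences simultaneously. The case $k=0$ is trivial, so let $k>0$.

Write $p\sim q$ if $pq\approx q$ and $qp\approx p$. This says that $p$ and $q$ generate the same right ideal modulo $\approx$. So $\sim$ is an equivalence relation that contains $\approx$ and is preserved by left multiplication and by substitution. Related words have the same letters. By (3), $px\sim p$ whenever $\mathrm{alph}(x)\subseteq\mathrm{alph}(p)$.

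*Step 1.* Let $u_0=sa$ and $v_0=tb$, with $a$ and $b$ letters, be the shortest prefixes of $u$ and $v$ whose images contain all $k$ letters. Then $\pi(u_0)\sim\pi(u)\approx\pi(v)\sim\pi(v_0)$. We will find $u_*\sim u_0$ and $v_*\sim v_0$ with $\pi(u_*)=\pi(v_*)$.

Suppose first that $\pi(a)=\pi(b)$. Define $p\approx' q$ to mean that $pw\sim qw$ for all words $w$. This is a congruence containing $\approx$. By substitution, it suffices to test the case where $w$ is a single letter not occurring in $pq$. From that test it follows that $\approx'$ is preserved by substitution and relates only words with the same letters. So $\approx'$ is a band congruence. The letter $\pi(a)$ occurs in neither $\pi(s)$ nor $\pi(t)$, so the test also gives $\pi(s)\approx'\pi(t)$. These words have $k-1$ letters. By induction there are $s'\approx's$ and $t'\approx't$ with the same image. Take $u_*=s'a$ and $v_*=t'b$.

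Now suppose that $x=\pi(a)$ and $y=\pi(b)$ differ. Erasing all other letters in $\pi(u_0)\sim\pi(v_0)$ gives $yx\sim xy$, and hence $yxy\approx xy$. For any words $p,q$ with the same letters, substitution and (3) give $pq\approx qpq\approx q$, and symmetrically $qp\approx p$. So all such words satisfy $p\sim q$. Choose $\bar v$ over the letters of $u_0$ with $\pi(\bar v)=\pi(v_0)$, and $\bar u$ over the letters of $v_0$ with $\pi(\bar u)=\pi(u_0)$. Take $u_*=u_0\bar v$ and $v_*=\bar uv_0$.

*Step 2.* Choose $\tilde u$ over the letters of $v_0$ with $\pi(\tilde u)=\pi(u)$, and $\tilde v$ over the letters of $u$ with $\pi(\tilde v)=\pi(v)$. The words
$$u_1=u_*\,u\,\tilde v,\qquad v_1=v_*\,\tilde u\,v$$
have the same image. Since $u_*u_0\approx u_0$, we have $u_1\approx u\tilde v\sim u$. By (3), $v_*\tilde uv_0\approx v_*v_0\approx v_0$, so $v_1\approx v$. In particular $u_1\approx uu_1$ and $v_1\approx vv_1$, and $u_1,v_1$ have the same letters as $u,v$, respectively.

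*Step 3.* The mirror image of a band congruence is a band congruence. So the mirror images of Steps 1 and 2 give words $u_2,v_2$ with the same image, with the same letters as $u,v$, and with $u_2\approx u_2u$ and $v_2\approx v_2v$. By (3),
$$u_1u_2\approx u\,u_1u_2\,u\approx u,$$
and likewise $v_1v_2\approx v$. Take $u'=u_1u_2$ and $v'=v_1v_2$. □

**Proposition 19** *Every idempotent variety $\mathcal V$ has persistent interpolation.*

**Proof:** Let $u\approx v$ mean that all monoids of $\mathcal V$ satisfy the identity $u=v$. If two words with different sets of letters are related, these monoids satisfy $x=1$. Then $\mathcal V(A)=\{\emptyset,A^*\}$ and there is nothing to prove. Otherwise $\approx$ is a band congruence. It has finitely many classes in $A^*$, and any two are distinguished by a morphism into a monoid of $\mathcal V$. So $\mathcal V(A)$ consists exactly of the unions of classes.

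Write $u\sqsubseteq v$ if $u\approx u'\preceq v'\approx v$ for some $u',v'$. We claim that $\sqsubseteq$ is transitive. It suffices to show that $u\preceq w_1\approx w_2\preceq v$ implies $u\sqsubseteq v$.

Take two disjoint copies of the alphabet $\{(a,b)\mid a\preceq b\}$. Let $p$ be the word over the first copy with components $u,w_1$, and let $q$ be the word over the second copy with components $w_2,v$. Let $\pi$ select the second component on the first copy, and the first component on the second copy. Lemma 18 gives $p'\approx p$ and $q'\approx q$ with $\pi(p')=\pi(q')$. Let $u'$ be the first component of $p'$, and $v'$ the second component of $q'$. Then $u'\approx u$ and $v'\approx v$ by substitution, and $u'\preceq\pi(p')=\pi(q')\preceq v'$. This proves the claim.

Now let $(L_1,L_2)$ be a pair in $\mathcal V(A)$ that is apart. The language $\{v\mid u\sqsubseteq v\text{ for some }u\in L_1\}$ is a union of classes, contains $L_1$ and is disjoint from $L_2$. By transitivity it is upward persistent. □

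## 5. No Other Logic Has Interpolation

We first relate the two notions of interpolation.

**Proposition 20** *A variety with persistent interpolation has Craig interpolation.*

**Proof:** Let $\pi_1:B\to A$ and $\pi_2:C\to A$ be surjections, and let $L_1\in\mathcal V(B)$ and $L_2\in\mathcal V(C)$ have disjoint images. Let $D$ be the disjoint union of $B$, $A$ and $C$, with the partial order generated by $b\prec\pi_1(b)$ and $\pi_2(c)\prec c$. Every word over $D$ has an image in $A^*$, and comparable words have the same image.

Choose retractions $r_1:D\to B$ and $r_2:D\to C$ that preserve images in $A$. Then $(r_1^{-1}(L_1),r_2^{-1}(L_2))$ is apart, so some upward persistent $L\in\mathcal V(D)$ separates it. Since $u\preceq\pi_1(u)$ and $\pi_2(v)\preceq v$, the language $L\cap A^*\in\mathcal V(A)$ contains $\pi_1(L_1)$ and is disjoint from $\pi_2(L_2)$. □

It remains to see which languages a $\Delta$-closed variety is forced to contain. The encodings of automata and of monomials used below come from the theory of power varieties (Margolis, 1981; Pin & Straubing, 1981; Margolis & Pin, 1984). We prove the statements we need.

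**Proposition 21** *If a star-free variety $\mathcal V$ is not contained in $\mathsf{Tense}$, every regular language is a $\mathcal V$-projection.*

**Proof:** Some monoid $M$ of $\mathcal V$ has elements $x,y$ with $exe\neq e$, where $e=(xy)^\omega$. Put $s=ex$, $t=ye$ and $f=ts$. Then $st=e$, $ff=f$ and $sft=e$.

The element $exe$ is not a factor of $e$. Otherwise it would be a unit of the finite monoid $eMe$, and by aperiodicity the only unit is $e$. Hence $ss=exex$ is a factor of neither $e$ nor $f$. Define morphisms on $\{a,b\}^*$ by $h_1(a)=h_2(b)=s$ and $h_1(b)=h_2(a)=t$. The language $L=h_1^{-1}(e)\cap h_2^{-1}(f)$ contains $(ab)^+$, and none of its words contains $aa$ or $bb$. So $\{w\mid awb\in L\}=(ba)^*$. After renaming letters, $(ab)^*$ belongs to $\mathcal V$.

Now take a complete deterministic automaton, and use its transitions as letters. For each state $q$, let the morphism $h_q$ send a transition to the word consisting of $b$ if its source is $q$, followed by $a$ if its target is $q$. Fix states $q_0,q_1$ and a word $w$ of transitions. Form $w_q$ from $h_q(w)$ by prefixing $a$ if $q=q_0$ and appending $b$ if $q=q_1$.

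Then $w$ is a run from $q_0$ to $q_1$ if and only if $w_q\in(ab)^*$ for all $q$. Indeed, after a prefix of $w$ that is a run, the word produced for $q$ ends in $a$ exactly when $q$ is the current state. So only that state can receive the next $b$. Hence the accepting runs form a language of $\mathcal V$, and its projection is the language of the automaton. □

For a star-free variety $\mathcal V$ that is not idempotent, let $\widehat{\mathcal V}$ be the smallest of $\mathsf{Count}$, $\mathsf{Rare}$, $\mathsf{First}$, $\mathsf{Last}$, $\mathsf{Tense}$ and $\mathsf{Reg}$ that contains $\mathcal V$. It exists by Proposition 9.

**Proposition 22** *If $\mathcal V$ is star-free and not idempotent, every language of $\widehat{\mathcal V}$ is a $\mathcal V$-projection.*

**Proof:** By Proposition 21 we may assume $\widehat{\mathcal V}\neq\mathsf{Reg}$. We first find some simple languages in $\mathcal V$.

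Take $x\neq xx$ in a monoid of $\mathcal V$. By aperiodicity, $x^j=x$ only for $j=1$. So, by inverse morphisms, $\mathcal V$ can say that a given letter occurs exactly once. By a quotient, it can also say that a letter does not occur. Consequently we may disregard surjectivity in Definition 6, by adding letters that are forbidden to occur. For the same reason, finite unions of $\mathcal V$-projections are $\mathcal V$-projections: use disjoint alphabets. We also have the following.

- If $\mathcal V\not\subseteq\mathsf{Count}$, it contains $\{ab\}$. Take $xy\neq yx$, and let $h(a)=x$ and $h(b)=y$. The only word of $h^{-1}(xy)$ with one $a$ and one $b$ is $ab$.
- If $\mathcal V\not\subseteq\mathsf{Last}$, it contains $ac^*$. Take $z=yx^\omega$ with $xz\neq z$. By aperiodicity, $zx=z$ and $x^iz\neq z$ for all $i\geq1$. Let $h(a)=z$ and $h(c)=x$. The words of $h^{-1}(z)$ with one $a$ form $ac^*$.
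- Symmetrically, if $\mathcal V\not\subseteq\mathsf{First}$, it contains $c^*a$.

Next consider a *monomial* $B_0^*b_1B_1^*\cdots b_mB_m^*$, where $b_i\in A$ and $B_i\subseteq A$. Take letters $\mu_1,\dots,\mu_m$, and a letter $(b,i,j)$ whenever $0\le i\le j\le m$ and $b\in B_i\cap\dots\cap B_j$. Map $\mu_i$ to $b_i$ and $(b,i,j)$ to $b$. The monomial is the image of the language given by these conditions:

1. each $\mu_i$ occurs exactly once;
2. $\mu_i$ precedes $\mu_{i+1}$;
3. if $i>0$, then $(b,i,j)$ does not occur before $\mu_i$;
4. if $j<m$, then $(b,i,j)$ does not occur after $\mu_{j+1}$.

Condition 1 is expressible in $\mathcal V$. Given condition 1, the other three are expressed by inverse morphic images of $\{ab\}$, $ac^*$ and $c^*a$, respectively.

If $\widehat{\mathcal V}=\mathsf{Tense}$, all four conditions are available. By Lemma 15, every language of $\mathsf{Tense}$ is a finite union of monomials.

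If $\widehat{\mathcal V}=\mathsf{First}$, conditions 1–3 are available. Let $L$ be $n$-stable and let $w\in L$. Let $b_1\cdots b_m$ be what remains of $w$ when only the first $n$ occurrences of each letter are kept. Let $B_i$ be the set of letters that occur $n$ times in $b_1\cdots b_i$. The resulting monomial contains $w$. It is contained in $L$, because all its words reduce to $b_1\cdots b_m$ by deleting redundant occurrences. So $L$ is a finite union of monomials with $B_0\subseteq\dots\subseteq B_m$. For these the letters $(b,i,m)$ suffice, and condition 4 is not needed. The case of $\mathsf{Last}$ is symmetric.

If $\widehat{\mathcal V}=\mathsf{Rare}$, conditions 1 and 2 are available. The same construction works with every $B_i$ replaced by $B_m$. Then the letters $(b,0,m)$ suffice, and conditions 3 and 4 are not needed.

If $\widehat{\mathcal V}=\mathsf{Count}$, we also drop condition 2. This replaces each monomial by its closure under permutations, which is still contained in $L$. □

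**Proof of Theorem 10:** Item 1 implies item 2 by Proposition 20, and item 2 clearly implies item 3. Suppose $\mathcal V$ is $\Delta$-closed and not idempotent. Since $\widehat{\mathcal V}$ is closed under complement, Proposition 22 gives $\mathcal V=\widehat{\mathcal V}$. This is not $\mathsf{Reg}$, because $\mathcal V$ is star-free. So item 3 implies item 4. Finally, item 4 implies item 1 by Theorem 13 and Propositions 17 and 19. □

## 6. Respecting Monotonicity

We can now answer the question of the introduction in terms of preferential entailment itself.

**Corollary 23** *Let $\mathcal V$ be a star-free variety that contains all finite languages. The following are equivalent.*

1. *For every ordered alphabet $A$ and all $\sigma,\varphi\in\mathcal V(A)$: if $\varphi$ respects monotonicity over $\sigma$, then $\sigma\models\varphi\leftrightarrow\delta$ for some $\delta\in\mathcal V(A)$ that respects monotonicity.*
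2. *$\mathcal V$ is one of $\mathsf{Rare}$, $\mathsf{First}$, $\mathsf{Last}$ and $\mathsf{Tense}$.*

**Proof:** Suppose that $u\preceq v$ are models of $\sigma$, with $v\models\varphi$ and $u\not\models\varphi$. For $\alpha=\{u,v\}$ we have $\alpha\models_\preceq\neg\varphi$, but not $\alpha\wedge\varphi\models_\preceq\neg\varphi$. So respecting monotonicity over $\sigma$ coincides with downward persistence within $\sigma$ (cf. Engelfriet, 1998, Theorem 22). Now apply Proposition 4 and Theorem 10. All finite languages belong to $\mathsf{Rare}$, whereas $\{ab\}$ belongs neither to $\mathsf{Count}$ nor to an idempotent variety. □

Next we consider minimal temporal epistemic logic. Its base is Ground S5. A state is a non-empty set of propositional valuations, and $m\preceq n$ means $m\supseteq n$. Base formulae are, up to equivalence, Boolean combinations of formulae $K\xi$ with $\xi$ propositional. Here $K\xi$ says that $\xi$ holds in all valuations of the state. Time is infinite.

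Let $TD$ be the closure of the formulae $\neg K\xi$ under $\wedge,\vee,F,G,P,H$. Engelfriet (1998, Theorem 18) states that $TD$ captures downward persistence over histories in which knowledge never decreases. We allow all histories, so the agent may forget or revise its knowledge, and we allow a background theory.

**Theorem 24** *In tense logic over Ground S5, with infinite time, arbitrary histories and infinitely many atoms, the following are equivalent.*

1. *$\varphi$ respects monotonicity over $\sigma$.*
2. *$\varphi$ is downward persistent within $\sigma$.*
3. *$\sigma\models\varphi\leftrightarrow\delta$ for some $\delta\in TD$.*

**Proof:** For a finite non-empty set $Q$ of atoms, the *$Q$-part* of a state is the set of restrictions of its valuations to $Q$. It determines the truth of all base formulae over $Q$. For each possible $Q$-part $S$, let $\xi_S$ be a propositional formula over $Q$ whose valuations are those in $S$. Let $\chi_S$ be a base formula saying that the $Q$-part is exactly $S$.

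The disjunctions of formulae $K\xi$ form a separating class. Indeed, let $(\gamma_1,\gamma_2)$ be a pair over $Q$ that is apart. The formula $\bigvee\{K\xi_S\mid S\models\gamma_1\}$ follows from $\gamma_1$. Each of its models lies above a model of $\gamma_1$, namely the set of all valuations satisfying the relevant $\xi_S$. So it separates the pair.

Negations of positive formulae are equivalent to members of $TD$. Hence Theorem 13, applied to $(\sigma\wedge\neg\varphi,\sigma\wedge\varphi)$, shows that 2 implies 3. Members of $TD$ are downward persistent, so 3 implies 2. We saw in Section 1 that 2 implies 1.

It remains to show that 1 implies 2. Let $Q$ contain the atoms of $\sigma$ and $\varphi$. Let $E$ be the finite set of pairs $e=(S_e^0,S_e^1)$ of $Q$-parts with $S_e^0\supseteq S_e^1$. Take new atoms $r_e$, and define the mutually exclusive *tags*
$$\tau_e=Kr_e\wedge\bigwedge_{e'\neq e}K\neg r_{e'}.$$
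For $i\in\{0,1\}$ and a formula $\psi$ over $Q$, obtain $\psi^i$ by replacing each constituent base formula $\gamma$ by $\bigvee\{\tau_e\mid S_e^i\models\gamma\}$. Put
$$\alpha_i=\Box\bigvee_{e\in E}(\tau_e\wedge\chi_{S_e^i}),\qquad \alpha=(\sigma\wedge\neg\varphi)^0\wedge(\sigma\wedge\varphi)^1\wedge(\alpha_0\vee\alpha_1).$$
In models of $\alpha_i$, the formulae $\psi$ and $\psi^i$ agree. So $\alpha\wedge\alpha_0\models\sigma\wedge\neg\varphi$ and $\alpha\wedge\alpha_1\models\sigma\wedge\varphi$. In particular $\alpha\models\sigma$.

For $\eta\in E^{\mathbf N}$, let $\mathcal M_\eta^i(t)$ be the largest set of valuations that satisfies $\tau_{\eta(t)}$ and has $Q$-part $S^i_{\eta(t)}$. If $\mathcal M\models\alpha\wedge\alpha_1$ has the tag sequence $\eta$, then $\mathcal M_\eta^0\preceq\mathcal M$ and $\mathcal M_\eta^0\models\alpha\wedge\neg\varphi$. So $\mathcal M$ is not a minimal model of $\alpha$. Hence $\alpha\models_\preceq\neg\varphi$.

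Suppose that 2 fails. The $Q$-parts of two histories witnessing this give a sequence $\eta$ with $\mathcal M_\eta^1\models\alpha\wedge\varphi$. Let $\mathcal N\preceq\mathcal M_\eta^1$ be a model of $\alpha\wedge\varphi$. Then $\mathcal N\models\alpha_1$, and its tag sequence is $\eta$, because tags are upward persistent and mutually exclusive. So $\mathcal N(t)\subseteq\mathcal M_\eta^1(t)$ for all $t$, and therefore $\mathcal N=\mathcal M_\eta^1$. Thus $\alpha\wedge\varphi$ has a minimal model, and $\alpha\wedge\varphi\not\models_\preceq\neg\varphi$. So 1 fails. □

Only the last implication uses new atoms, and it does need them. Suppose the set of atoms is finite and non-empty. Let $\iota$ describe the state that contains all valuations, and let $\varphi=GF\iota\wedge GF\neg\iota$. This formula is not downward persistent. Yet no formula $\alpha\wedge\varphi$ has a minimal model. In any model, matched as in Lemma 15, one state of the last cell that satisfies $\neg\iota$ can be replaced by the state satisfying $\iota$, and the pattern is still matched. So $\varphi$ respects monotonicity.

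## 7. Practical Implications

A designer who has chosen a temporal language may want to know how much must be added to obtain interpolation. Our results determine this exactly.

**Corollary 25 (Least extensions)** *Every star-free variety $\mathcal V$ has a least extension with Craig interpolation among all varieties of regular languages. It is $\mathcal V$ if $\mathcal V$ is idempotent, and $\widehat{\mathcal V}$ otherwise. The same holds for persistent interpolation.*

**Proof:** These varieties have both properties. For $\mathsf{Reg}$ this is because the upward closure of a regular language is regular. Any extension with either property is $\Delta$-closed, so in the non-idempotent case it contains $\widehat{\mathcal V}$ by Proposition 22. □

If $\mathcal V$ is generated by finitely many LTL formulae, the extension can be computed by testing the identities of Section 2 on their syntactic monoids. The cost rises sharply at tense logic: a single LTL property outside $\mathsf{Tense}$ forces all regular languages.

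For a theorem prover, Theorem 24 means that one syntactic class, $TD$, covers every background theory. Given the theory, it contains an equivalent of each formula that is safe to add to all premises extending that theory. We make no claim that this equivalent is short.

## 8. Conclusions and Further Research

For star-free varieties, reducing relative persistence to outright persistence is the same as Craig interpolation. The varieties that allow it are the idempotent ones and five others, with tense logic the strongest. In tense logic the interpolants can be chosen positive, in finite and in infinite time, over any base with a separating class.

The classification itself concerns finite words and star-free languages. It remains to carry it out for infinite words, and for varieties that can count modulo a number. We have also treated formulae that are safe for all premises extending a theory. Engelfriet's question about formulae that are safe for one single premise is a different one, and we leave it open.
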